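# Uploading More Does Not Shorten the Broadcast: Tight Communication Bounds under Partial Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

The total communication of a federated algorithm is its uplink cost plus $\alpha$ times its downlink cost. TAMUNA trades one cost against the other, which produces a term proportional to $\sqrt\alpha$ in its complexity. We determine how far this complexity can be improved in high dimension. Our main result is a lower bound on the broadcast alone. To minimize an average of quadratics with dimension $d$ and condition number $\kappa$, the server must broadcast $\Omega(d\sqrt\kappa\log\epsilon^{-1})$ bits, even if the clients together upload on the order of $d^2/\kappa^4$ bits. The bound allows arbitrary encodings, unlimited local computation and any number of rounds. With $c$ out of $n$ clients active per round, we deduce that the optimal total communication is $dn/c+d\sqrt{n\kappa}/c+\alpha d\sqrt\kappa$, up to logarithmic factors. The guarantee of TAMUNA can therefore be improved by a factor as large as $\min(n,\kappa)^{1/4}$, and no larger.

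## 1 Introduction

Federated optimization moves information in two directions. The clients upload messages to a server, and the server broadcasts messages to the clients. Since the two directions have different prices, Condat, Agarský, Malinovsky and Richtárik [1] evaluate algorithms by

$$\mathrm{TotalCom}=\mathrm{UpCom}+\alpha\,\mathrm{DownCom},\qquad \alpha\in[0,1].$$

Their algorithm TAMUNA combines local training, compression and partial participation. It achieves

$$\mathrm{TotalCom}=\widetilde O\left(\sqrt{\frac{d\kappa n}{c}}+\frac{d\sqrt{n\kappa}}{c}+\frac{dn}{c}+d\sqrt{\frac{\alpha\kappa n}{c}}\right).\tag{1}$$

The factor $\sqrt\alpha$ comes from an **exchange between the two directions**. With sparsity index $s$, the leading costs of TAMUNA are $d\sqrt{sn\kappa}/c$ on the uplink and $d\sqrt{n\kappa/s}$ on the downlink. Uploading more shortens the broadcast.

How far can this exchange go? The server hears many clients at once, so it may receive far more than it sends. One could hope to use the surplus to broadcast much less than the $d\sqrt\kappa$ numbers of accelerated gradient descent. We prove that this is impossible until the total upload is nearly quadratic in $d$.

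### 1.1 Formalism

There are $n\ge2$ clients, and the goal is to minimize

$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d.$$

Each $f_i$ is $1$-smooth and $1/\kappa$-strongly convex. We fix the scale by assuming $\|\nabla f_i(0)\|\le1$. A protocol is **$\epsilon$-accurate** if, on every such instance, the server outputs $\hat x$ with $\mathbb Ef(\hat x)-\min f\le\epsilon$. All our hard instances are quadratic.

### 1.2 A Model of Unrestricted Protocols

All parties share random coins, and client $i$ knows $f_i$ completely. Round $r$ proceeds as follows.

1. Lengths $k_r$ and $b_r$, or the decision to stop, are determined from the coins and the earlier cohorts.
2. A cohort of $c\in\{2,\dots,n\}$ clients is drawn uniformly at random.
3. The server broadcasts a common string of $b_r$ bits to the cohort.
4. Each member of the cohort uploads $k_r$ bits.

A message can be any measurable function of what its sender knows. As in [1], idle clients receive nothing and parallel uploads are charged once:

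$$\mathrm{UpCom}=\mathbb E\sum_rk_r,\qquad \mathrm{DownCom}=\mathbb E\sum_rb_r.$$

The server thus receives $c\cdot\mathrm{UpCom}$ bits in expectation. We count bits, whereas [1] counts floating-point numbers.

## 2 Related Work

### 2.1 Algorithms for Total Communication

Under full participation, ADIANA [2], as analyzed in [3], has uplink cost $\widetilde O(d+d\sqrt{\kappa/n}+\sqrt\kappa)$. The methods 2Direction [4] and BiCoLoR [5] compress both directions. For constant $\alpha$, their total cost remains $\widetilde O(d\sqrt\kappa)$. Section 5 of [5] discusses why this is unlikely to be improved. Our results prove that expectation correct in high dimension.

### 2.2 Lower Bounds for Restricted Methods

Known bounds that grow like $\sqrt\kappa$ restrict the algorithm. Arjevani and Shamir [6] count rounds under a span assumption. He, Huang and Yuan [3] consider linear-span methods with prescribed compressors. The bounds in [7, 8] count oracle calls or matrix-vector products. Closest in purpose is Tyurin's bound on server-to-worker communication [9], which concerns nonconvex problems and random sparsification. These results do not exclude better encodings of the messages.

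### 2.3 Lower Bounds for Arbitrary Protocols

For unrestricted messages, [10, 11] prove bounds of order $d$ bits per machine, up to logarithms. Quadratic bounds are known for linear systems without control of the conditioning [12]; see also [13]. These works add the two directions together. Bounds that separate the directions go back to asymmetric communication complexity [14]. We know of no such bound for optimization that captures the factor $\sqrt\kappa$.

**Table 1.** TotalCom in high dimension, up to logarithmic factors.

| Result | Scope | TotalCom |
|---|---|---|
| TAMUNA [1] | upper bound | $dn/c+d\sqrt{n\kappa}/c+d\sqrt{\alpha\kappa n/c}$ |
| [4, 5] | upper bound, $c=n$, constant $\alpha$ | $d\sqrt\kappa$ |
| [3] | restricted lower bound, $c=n$, $\alpha=0$ | $d+d\sqrt{\kappa/n}$ |
| **This paper** | **upper and lower bound, arbitrary messages** | $dn/c+d\sqrt{n\kappa}/c+\alpha d\sqrt\kappa$ |

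## 3 Challenges and Contributions

### 3.1 Arbitrary Messages Are Not Matrix-Vector Products

A client can send eigenvectors, hashes or any other function of its matrix. To handle such messages, the analysis makes each party disclose additional exact matrix-vector products, until the rest of its matrix passes a family of randomness tests. This adapts the density-restoring partitions of communication complexity [15], and the related presampling technique [16], to the unitary group.

The disclosed subspaces can have dimension $d/\mathrm{poly}(\kappa)$. That is far more than the $\sqrt\kappa$ products needed to solve the problem, so counting them gives no bound.

### 3.2 Only the Broadcast May Be Charged

A proposed solution can be checked with $\widetilde O(d)$ bits. A union bound over all complete broadcasts therefore cannot work either.

We instead divide the broadcast into short epochs. Within one epoch, a client hears too little to align its disclosures with the unknown part of the other matrix. We then construct a certificate of large residual whose norm grows by a factor of only $1+O(\kappa^{-1/2})$ per epoch. This growth rate does not depend on the number of vectors disclosed. The resulting lower bound is the main contribution. The matching algorithm uses known tools.

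## 4 Main Results

Let $m=\lfloor d/4\rfloor$ and identify $\mathbb C^{2m}$ with $\mathbb R^{4m}$. Alice and Bob hold independent Haar-distributed unitary $m\times m$ matrices $A$ and $B$. Fix a unit vector $q\in\mathbb C^{2m}$ and put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For $w=(x,y)\in\mathbb C^m\times\mathbb C^m$, define

$$F(w)=\rho\|y-Ax\|^2+\rho\|x-By\|^2+(1-\rho)^2\|w\|^2-2\operatorname{Re}\langle q,w\rangle.\tag{2}$$

If the last two terms are shared equally, each player holds a quadratic with condition number $\kappa$.

**Theorem 1 (a long upload cannot replace the reply).** *There are absolute constants $c_0>0$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $0<\epsilon\le\kappa^{-3}$ and $d\ge\kappa^5\ln\epsilon^{-1}$. Consider a randomized two-party protocol in which Alice sends at most $d^2/\kappa^4$ bits and Bob sends at most $D$ bits. Suppose that one of the players outputs $\hat w$ satisfying $F(\hat w)-\min F\le\epsilon$ with probability at least $1/2$. Then*

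$$D\ge c_0\,d\sqrt\kappa\ln\epsilon^{-1}.$$

The proof is in Appendix A. In outline, minimizing $F$ requires solving $(I-\rho V)v=q$, where $V(x,y)=(By,Ax)$. An epoch contains a small constant times $d$ of Bob's bits. A vector that leaves the subspace known at the start of an epoch almost never returns to it. It also passes through the newly disclosed subspace in a bounded number of steps, up to a geometric tail. These two facts force $\Omega(\sqrt\kappa\ln\kappa)$ epochs for each reduction of the residual by a factor $\kappa$.

**Remark 2 (the uplink threshold).** The exponent of $d$ in Alice's budget is optimal. With $O(d^2\log(d\kappa/\epsilon))$ bits she can send a rounded copy of $A$, after which Bob solves the problem without replying. We have not optimized the powers of $\kappa$.

### 4.1 Uplink, Downlink and Total Complexities

**Theorem 3 (lower bounds under partial participation).** *There is an absolute constant $\kappa_1$ with the following property. Let $\kappa\ge\kappa_1$, $0<\epsilon\le(4\kappa)^{-3}$ and $d\ge\kappa^5\ln\epsilon^{-1}$. Consider an $\epsilon$-accurate protocol with*

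$$c\cdot\mathrm{UpCom}\le\frac{d^2}{8\kappa^4}.\tag{3}$$

*(a) It has $\mathrm{DownCom}=\Omega(d\sqrt\kappa\ln\epsilon^{-1})$.*

*(b) If $\kappa\ge\kappa_1n$, then both $\mathrm{UpCom}$ and $\mathrm{DownCom}$ are $\Omega\big(\frac{d\sqrt{n\kappa}}{c}\ln\epsilon^{-1}\big)$.*

*(c) If $\epsilon\le n^{-3}$, then $\mathrm{UpCom}=\Omega\big(\frac{dn}{c}\ln\epsilon^{-1}\big)$.*

The proof is in Appendix B. Part (c) is a standard volume argument in the spirit of [10].

**Theorem 4 (matching protocol).** *For all $n,c,d,\kappa$ and $0<\epsilon\le1/2$, there is an $\epsilon$-accurate protocol whose clients only evaluate gradients. Counted in words of $O(\log(d\kappa/\epsilon))$ bits, its costs are*

$$\mathrm{UpCom}=O\left(\Big(\frac{d(n+\sqrt{n\kappa})}{c}\ln n+\sqrt\kappa\Big)\ln\frac\kappa\epsilon\right),$$

$$\mathrm{DownCom}=O\left(\Big(\frac{d(n+\sqrt{n\kappa})}{c}\ln n+d\sqrt\kappa\Big)\ln\frac\kappa\epsilon\right).$$

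The protocol, given in Appendix C, is loopless Katyusha [17, 18] with sparsified gradient differences, as in [2].

**Corollary 5 (dependence on $\alpha$).** *Let $\kappa\ge\kappa_1$, $\epsilon\le\max(n,4\kappa)^{-3}$ and $d\ge n\kappa^5\ln\epsilon^{-1}$. For every $c$ and every $\alpha\in[0,1]$, the optimal TotalCom is*

$$\boxed{\ \widetilde\Theta\left(\frac{dn}{c}+\frac{d\sqrt{n\kappa}}{c}+\alpha d\sqrt\kappa\right).\ }\tag{4}$$

*Up to logarithmic factors, the ratio of (1) to (4) is*

$$1+\min\left\{\sqrt{\alpha c},\ \sqrt{\frac n{\alpha c}},\ \sqrt{\frac{\alpha c\kappa}{n}}\right\}.$$

*Proof.* If (3) fails, then $\mathrm{UpCom}\ge dn\kappa/(8c)$, which dominates (4). Otherwise Theorem 3 gives the three terms. When $\kappa<\kappa_1n$, the second term is absorbed by the first. Theorem 4 gives the upper bound, because $\sqrt\kappa\le d$.

Since $c\le d$, the first term of (1) is at most its second. Dividing the last term of (1) by each term of (4) gives the ratio. ∎

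In this regime, TAMUNA's guarantee is optimal for $\alpha\le1/c$. The ratio is always $O(\min(n,\kappa)^{1/4})$. It attains this order at $c=n$ and $\alpha=\min(n,\kappa)^{-1/2}$.

**Corollary 6 (no trade-off).** *Suppose in addition that $\kappa\ge\kappa_1n$. Up to logarithmic factors, no protocol satisfying (3) improves on either cost in Theorem 4, even at the expense of the other.*

This follows from parts (a) and (b) of Theorem 3.

## 5 Conclusion

In high dimension, the exchange between uplink and downlink in TAMUNA is a feature of the algorithm. The problem itself has a separate floor in each direction, and the optimal total cost is linear in $\alpha$.

Our lower bounds do not cover cohorts whose size is comparable to $d$, where the total upload can be quadratic. Theorem 3(a) also uses the fact that the broadcast is common. For personalized downlink messages, its proof bounds only their combined length.

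# Appendix

## A Proof of Theorem 1

Implicit constants are absolute, and $\kappa_0$ is taken large enough for all inequalities below. We fix the coins so that the deterministic protocol succeeds with probability at least $1/2$ over $(A,B)$. We may assume $D\le d\sqrt\kappa\ln\epsilon^{-1}$. Set

$$\eta=\kappa^{-9/10},\qquad J=\lceil\log_2\kappa\rceil,\qquad \theta=\frac{m\eta^2}{800J^2},\qquad m_0=\lfloor10^{-6}m\rfloor.$$

Since $d\ge\kappa^5$, we have $\sqrt d\le\theta\le10^{-7}m$. We use two standard facts.

**Concentration** [19, Corollary 17]. Let $\phi$ be a real function of independent Haar unitary matrices, each of size at least $m'$. If $\phi$ is $L$-Lipschitz for the $\ell_2$-sum of the Hilbert–Schmidt metrics, then

$$\mathbb P(\phi\ge\mathbb E\phi+\lambda)\le\exp\big(-m'\lambda^2/(12L^2)\big).$$

**Nets.** The unit sphere of a complex space of dimension $k$ has a $1/4$-net with at most $9^{2k}$ points. The norm of an operator $M$ between two such spaces is at most twice the maximum of $|\langle u',Mu\rangle|$ over their nets.

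### A.1 From Minimization to a Linear System

The operator $V(x,y)=(By,Ax)$ is unitary. With $v^\star=(I-\rho V)^{-1}q$, expanding (2) gives

$$F(w)-\min F=\|(I-\rho V^*)w-v^\star\|^2.$$

Since $(1-\rho)^{-1}\le\sqrt\kappa$, a successful output has $\|\hat w\|\le2\kappa$.

We extend the protocol as follows. The player holding $\hat w$ announces a nearest point $\tilde w=(\tilde x,\tilde y)$ in a $\sqrt\epsilon$-net of the ball of radius $2\kappa$. The players then announce their respective halves of $V^*\tilde w=(A^*\tilde y,B^*\tilde x)$, each to within $\sqrt\epsilon$.

The transcript now determines an approximation $\hat v$ of $(I-\rho V^*)\tilde w$. On success, $\|\hat v-v^\star\|\le5\sqrt\epsilon$, and hence

$$\|q-(I-\rho V)\hat v\|\le10\sqrt\epsilon.\tag{5}$$

Bob now sends at most $D'=D+O(d\ln\epsilon^{-1})$ bits. Each player sends at most $2d^2/\kappa^4$ bits.

Cut the transcript after every $m_0$-th bit sent by Bob. Padding with empty pieces, we obtain $T=\lfloor D'/m_0\rfloor+1\le d$ **epochs**.

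### A.2 Disclosing Matrix-Vector Products

At the end of each epoch, the players disclose additional information. These disclosures exist only in the analysis and do not change the messages. We describe Alice's procedure; Bob's is symmetric.

Her state consists of a subspace $S^A\subset\mathbb C^m$, the disclosed restriction of $A$ to it, and the set $\mathcal A$ of matrices consistent with her bits and test answers so far. Initially $S^A=\{0\}$. Let $\pi_A$ be Haar measure conditioned on the disclosed restriction, and let $\nu_A=\pi_A(\cdot\mid\mathcal A)$.

Every step reveals a function of one matrix, chosen from the previous history. By induction, the conditional law of $(A,B)$ given the history is therefore $\nu_A\otimes\nu_B$.

A **test** is an event

$$E=\big\{A:\ |\langle u',V(A,B_0)^ju\rangle-a|>\lambda\big\}.$$

Here $B_0$ is a fixed unitary matrix, $u,u'$ are unit vectors, $1\le j\le J$, $a\in\mathbb C$ and $\lambda>0$. Fix a list of tests whose parameters form a countable dense set. Alice repeats the following step for as long as possible.

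> Take the first listed test with $\nu_A(E)>e^{-m}+e^\theta\pi_A(E)$. Disclose whether $A\in E$. If so, also disclose the $j$ successive products with $A$ used to compute $V(A,B_0)^ju$, and add their input vectors to $S^A$.

Let $\mathcal H_t$ be the history after both players finish this procedure in epoch $t$. Call $\mathcal H_t$ **small** if $S_t^A$ and $S_t^B$ both have dimension at most $\theta/100$. Let $Q_t$ be the orthogonal projector onto $S_t=S_t^A\oplus S_t^B$, and put $N_t=VQ_t$. The history determines $N_t$.

**Lemma 7.** *The procedures terminate almost surely, and $\mathcal H_T$ is small with probability at least $0.9$. If $\mathcal H_t$ is small, then for all unit vectors $u,u'$, all $1\le j\le J$ and all $\lambda>0$,*

$$\mathbb P\big(|\langle u',(V^j-N_t^j)u\rangle|>\lambda\ \big|\ \mathcal H_t\big)\le2e^{\theta-m}+4\exp\left(2\theta-\frac{m\lambda^2}{48j^2}\right).\tag{6}$$

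*Proof.* Consider the potential $\Phi=-\ln\pi_A(\mathcal A)\ge0$, which starts at zero. Bob's actions do not change it. A bit from Alice increases its expectation by the conditional entropy of that bit, which is at most $\ln2$.

Now consider a performed test, and write $p=\nu_A(E)$. Its answer increases the expected potential by at most $p\ln(1/p)+p$. After a positive answer, the consistent set is $\mathcal A'=\mathcal A\cap E$. The disclosed products $\omega$ then have density

$$\varphi(\omega)=\frac{\pi_A(\mathcal A'\mid\omega)}{\pi_A(\mathcal A')}$$

with respect to their law under $\pi_A$. Disclosing them decreases $\Phi$ by $\ln\varphi(\omega)$.

The event $E$ is determined by $\omega$, and $\varphi$ vanishes outside it. Thus $\mathbb E[1/\varphi]\le\pi_A(E)$, and Jensen's inequality gives $\mathbb E\ln\varphi\ge-\ln\pi_A(E)$. The total expected change from the test is at most

$$p\left(1-\ln\frac p{\pi_A(E)}\right)\le-p(\theta-1).$$

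Sum over any finite number of steps and use $\Phi\ge0$. By monotone convergence, the expected number of positive answers is at most

$$\frac{2d^2\ln2}{\kappa^4(\theta-1)}.$$

Every performed test has a positive answer with conditional probability at least $e^{-m}$. The expected number of tests is therefore finite. Each positive answer adds at most $J$ dimensions, so Markov's inequality gives

$$\mathbb P(\dim S_T^A>\theta/100)=O\left(\frac{Jd^2}{\kappa^4\theta^2}\right)=O(J^5\kappa^{-2/5})\le0.05.$$

The same holds for Bob.

On termination, every listed test satisfies

$$\nu_A(E)\le e^{-m}+e^\theta\pi_A(E).\tag{7}$$

This extends to every test. Indeed, write $E(\lambda)$ to display the threshold. For $\lambda'>\lambda$, uniform continuity gives a listed test between $E(\lambda')$ and $E(\lambda)$. Now let $\lambda'\downarrow\lambda$.

Let $\mathcal E$ be the event in (6). Its sections in either matrix are tests. Applying (7) first to Alice and then to Bob gives

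$$(\nu_A\otimes\nu_B)(\mathcal E)\le e^{-m}+e^{\theta-m}+e^{2\theta}(\pi_A\otimes\pi_B)(\mathcal E).$$

Under $\pi_A$, the undisclosed part of $A$ is a Haar isometry from $(S_t^A)^\perp$ to $(AS_t^A)^\perp$. These spaces have dimension at least $m/2$, and the same holds for $B$.

Under $\pi_A\otimes\pi_B$, the law of $V-N_t$ is invariant under multiplication by a complex phase. Expanding the power therefore gives $\mathbb EV^j=N_t^j$. Moreover, $\langle u',V^ju\rangle$ is $j$-Lipschitz in the two undisclosed parts. Concentration of its real and imaginary parts yields

$$(\pi_A\otimes\pi_B)(\mathcal E)\le4e^{-m\lambda^2/(48j^2)}.\qquad∎$$

### A.3 What an Epoch Can Reveal

Define the known subspaces

$$K_t=\operatorname{span}\{q\}+S_t+VS_t,$$

and additionally include $\hat v$ in $K_T$. They are nested, and $\mathcal H_t$ determines $K_t$. Let $P_t$ be the orthogonal projector onto $K_t$, and put $\Delta_t=N_t-N_{t-1}$.

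**Lemma 8.** *With probability at least $0.8$, both of the following hold:*

$$\|P_t(V^j-N_t^j)P_t\|\le\eta\qquad(0\le t\le T,\ 1\le j\le J),\tag{8}$$

$$\|\Delta_t^j\|\le8\cdot2^{-j}\qquad(1\le t\le T,\ j\ge0).\tag{9}$$

*Proof.* For a small history, $\dim K_t\le4\theta/100+2$. Apply (6) with $\lambda=\eta/2$ to all pairs in a net of the unit sphere of $K_t$. For given $t$ and $j$, the conditional probability that (8) fails is at most

$$9^{16\theta/100+8}\cdot6e^{-2\theta}\le e^{-\theta}.$$

For (9), let $Q_t^A,Q_t^B$ be the projectors onto $S_t^A,S_t^B$, and put $\widetilde B_t=B(I-Q_t^B)$. Condition on a small $\mathcal H_{t-1}$.

The new subspace $S_t^A$ is a function of $A$ and of Bob's bits in epoch $t$. Pad those bits to a string $\tau\in\{0,1\}^{m_0}$, and write the subspace as $S(A,\tau)$. For a hypothetical $\tau$, replace it by $\{0\}$ if it is undefined or has dimension above $\theta/100$.

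For each fixed $\tau$, the subspaces $S(A,\tau)$ and $AS(A,\tau)$ are conditionally independent of $B$. Apply (6) at time $t-1$ with $j=1$, $\lambda=1/64$, $u'=(x,0)$ and $u=(0,y)$. This event involves only $B$. A union bound over nets and over $\tau$ shows that

$$|\langle x,\widetilde B_{t-1}y\rangle|\le\frac1{32}\quad\text{for all }\tau\text{ and all unit }x\in S(A,\tau),\ y\in AS(A,\tau),\tag{10}$$

except with probability at most

$$2^{m_0}\,9^{4\theta/100}\left(2e^{\theta-m}+4e^{2\theta-5\cdot10^{-6}m}\right)\le e^{-\theta}.$$

Since $(T+1)(J+1)e^{-\theta}\le0.1$, with probability at least $0.8$ all histories are small and (8) and (10) hold throughout. Assume this event.

The two blocks of $\Delta_t$ are the contractions

$$\Delta^A=A(Q_t^A-Q_{t-1}^A),\qquad \Delta^B=\widetilde B_{t-1}-\widetilde B_t.$$

For unit $x\in S_t^A$ and $y\in AS_t^A$, both $(x,0)$ and $(0,y)$ lie in $K_t$. Hence (8) gives $|\langle x,\widetilde B_ty\rangle|\le\eta$. Together with (10), this yields

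$$\|\Delta^A\Delta^B\Delta^A\|\le\frac1{32}+\eta\le\frac1{16}.$$

The operator $\Delta_t^4$ is block diagonal, and each block contains this product. Thus $\|\Delta_t^4\|\le1/16$, which implies (9). ∎

### A.4 A Certificate of Large Residual

The rest of the proof is deterministic.

**Lemma 9.** *Assume (8) and (9). There is an integer $\Lambda=\Theta(\sqrt\kappa\ln\kappa)$, depending only on $\kappa$, with the following property. If $0\le t_0\le t_1\le T$ and $t_1-t_0\le\Lambda$, then*

$$\|g-(I-\rho V)p\|\ge\frac{\|g\|}{\kappa}\qquad\text{for all }g\in K_{t_0}\cap S_{t_0}^\perp\text{ and }p\in K_{t_1}.$$

*Proof.* Normalize $\|g\|=1$. Put $z=1/\rho=1+O(\kappa^{-1/2})$ and $Z_t=Q_t-Q_{t-1}$, so that $\Delta_t=VZ_t$. Starting from $g_{t_0}=g$, define

$$h_t=\sum_{j\ge0}(z\Delta_t)^jg_{t-1},\qquad g_t=(I-Q_t)h_t.$$

By (9), the series converges and $\|h_t\|=O(\|g_{t-1}\|)$. Also, $g_t\in K_t\cap S_t^\perp$ and

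$$h_t=g_{t-1}+zVZ_th_t.\tag{11}$$

**Step 1: little returns to the old subspace.** Since $N_{t-1}g_{t-1}=0$, applying (8) at times $t-1$ and $t$ gives

$$\|P_{t-1}N_t^jg_{t-1}\|\le2\eta\|g_{t-1}\|\qquad(1\le j\le J).$$

We transfer this bound to $\Delta_t$ through the identity

$$N_t^j-\Delta_t^j=\sum_{i=0}^{j-1}\Delta_t^{j-1-i}N_{t-1}N_t^i.$$

The term $i=0$ annihilates $g_{t-1}$. Moreover, $N_{t-1}=N_{t-1}P_{t-1}$ and $\sum_{i\ge0}\|\Delta_t^i\|\le16$. Therefore

$$\|P_{t-1}\Delta_t^jg_{t-1}\|\le34\eta\|g_{t-1}\|\qquad(1\le j\le J).$$

For $j>J$ we use (9). Since $z^J=O(1)$ and $2^{-J}\le\eta$, summing gives

$$\|P_{t-1}(h_t-g_{t-1})\|\le\zeta\|g_{t-1}\|,\qquad\zeta=O(J\eta).\tag{12}$$

**Step 2: the certificate grows slowly.** By (11), (12) and unitarity,

$$\|h_t\|^2\le(1+2\zeta)\|g_{t-1}\|^2+z^2\|Z_th_t\|^2.$$

The vectors $g_t$ and $Z_th_t$ are orthogonal components of $h_t$. Hence

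$$\|g_t\|^2\le(1+2\zeta)\|g_{t-1}\|^2+(z^2-1)\|Z_th_t\|^2\le\left(1+\frac{C_1}{\sqrt\kappa}\right)\|g_{t-1}\|^2$$

for an absolute constant $C_1$. Choose $\Lambda=\lfloor\sqrt\kappa\ln\kappa/(5C_1)\rfloor$. Then $\|g_t\|\le\kappa^{1/10}$ for all $t_0\le t\le t_1$.

**Step 3: a decomposition of $g$.** Equation (11) can be written as

$$g_{t-1}=(I-zV)Z_th_t+g_t+Q_{t-1}h_t.$$

Summing over $t_0<t\le t_1$ gives

$$g=(I-zV)r+g_{t_1}+e,\qquad r=\sum_tZ_th_t,\quad e=\sum_tQ_{t-1}h_t.\tag{13}$$

Let $\sigma=\kappa^{-3/10}\ln^2\kappa$, so that $\Lambda\zeta\kappa^{1/10}=O(\sigma)$. We have $Q_{t-1}g_{t-1}=0$, $g\in K_{t-1}$ and $zVr=\sum_t(h_t-g_{t-1})$. Thus (12) and Step 2 give

$$\|e\|=O(\sigma),\qquad|\langle g,Vr\rangle|=O(\sigma),\qquad\|r\|=O(\Lambda\kappa^{1/10})=O(\kappa\sigma).$$

**Step 4: testing a candidate solution.** Suppose that $g'=(I-\rho V)p$ satisfies $\|g'-g\|<1/\kappa$. Then $\|p\|\ge1/4$. Taking squared norms in $\rho Vp=p-g'$ gives

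$$\operatorname{Re}\langle p,g'\rangle=\frac{\|g'\|^2+(1-\rho^2)\|p\|^2}{2}\ge\sqrt{1-\rho^2}\,\|p\|\,\|g'\|.$$

Since $1-\rho^2=4\sqrt\kappa/(\sqrt\kappa+1)^2$, it follows that

$$|\langle p,g\rangle|\ge\kappa^{-1/4}\|p\|.\tag{14}$$

We now pair $p$ with the three terms in (13), using $Vp=z(p-g')$. For the first term,

$$|\langle p,(I-zV)r\rangle|=z|\langle g',Vr\rangle|=O(\sigma).$$

For the second, $N_{t_1}g_{t_1}=0$ and $p-g\in K_{t_1}$. Thus (8) gives

$$|\langle p,g_{t_1}\rangle|=z|\langle p-g',Vg_{t_1}\rangle|\le z\kappa^{1/10}\big(\eta(\|p\|+1)+\kappa^{-1}\big).$$

For the third, $|\langle p,e\rangle|=O(\sigma)\|p\|$. Since $\|p\|\ge1/4$, the three bounds imply $|\langle p,g\rangle|=O(\sigma)\|p\|$. This contradicts (14), because $\sigma=o(\kappa^{-1/4})$. ∎

### A.5 From the Certificate to Theorem 1

With positive probability, (5), (8) and (9) all hold. Fix such an outcome and define

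$$\bar v_t=(I-\rho N_t)^{-1}q,\qquad p_t=Q_t\bar v_t,\qquad\bar g_t=(I-Q_t)\bar v_t.$$

Then $p_t\in K_t$, $\bar g_t\in K_t\cap S_t^\perp$ and $\bar g_t=q-(I-\rho V)p_t$.

For $t\le t'\le\min(t+\Lambda,T)$ and $p\in K_{t'}$, Lemma 9 gives

$$\|q-(I-\rho V)p\|=\|\bar g_t-(I-\rho V)(p-p_t)\|\ge\|\bar g_t\|/\kappa.$$

Apply this to consecutive blocks of $\Lambda$ epochs, starting from $\bar g_0=q$. Take $p=p_{t'}$ at intermediate endpoints and $p=\hat v$ at the end. Together with (5), this yields

$$10\sqrt\epsilon\ge\kappa^{-\lceil T/\Lambda\rceil}.$$

Because $\ln\epsilon^{-1}\ge3\ln\kappa$, we obtain

$$T\ge\frac{\Lambda\ln\epsilon^{-1}}{7\ln\kappa}=\Omega(\sqrt\kappa\ln\epsilon^{-1}).$$

Finally, $D\ge(T-1)m_0-O(d\ln\epsilon^{-1})=\Omega(d\sqrt\kappa\ln\epsilon^{-1})$. ∎

## B Proof of Theorem 3

Choose an integer $1\le n_0\le n/2$ for which $\kappa'=1+n_0\kappa/n\ge\kappa_0$. Note that $\kappa'\le\kappa$. Define $\rho$ and $F$ with $\kappa'$ in place of $\kappa$.

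Give every client the function

$$\frac1{2\kappa}\|w\|^2-\frac1{4\rho}\operatorname{Re}\langle q,w\rangle.$$

Add $\frac18\|y-Ax\|^2$ for $n_0$ clients and $\frac18\|x-By\|^2$ for $n_0$ other clients. The remaining $d-4m$ real coordinates receive only the quadratic regularizer. These functions satisfy the assumptions of Section 1.1.

Using $4\rho/(1-\rho)^2=\kappa'-1$, we find

$$f\left(\frac n{n_0}w\right)=\frac n{8\rho n_0}F(w).$$

The factor on the right is at least $1/4$. By Markov's inequality, an $\epsilon$-accurate protocol minimizes $F$ to accuracy $32\epsilon$ with probability at least $7/8$.

In each reduction below, the coins and cohorts are public. We stop the simulation if a player would exceed eight times its expected number of bits. The success probability remains at least $5/8$. Alice sends at most $c\cdot\mathrm{UpCom}$ bits in expectation, so (3) ensures that Theorem 1 applies with parameters $\kappa'$ and $32\epsilon$. Bob's expected number of bits is therefore $\Omega(d\sqrt{\kappa'}\ln\epsilon^{-1})$.

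**(a)** Take $n_0=\lfloor n/2\rfloor$, so that $\kappa'\ge\kappa/3$. Alice simulates the clients holding $A$. Bob simulates the other clients and the server. He sends only the broadcasts, whose expected length is $\mathrm{DownCom}$.

**(b)** Take $n_0=1$, so that $\kappa'\ge\kappa/n$. The lengths in a round are fixed before its cohort is drawn. Any given client therefore sends $\frac cn\mathrm{UpCom}$ bits and receives $\frac cn\mathrm{DownCom}$ bits in expectation.

For the downlink bound, Alice is the client holding $A$, and Bob simulates everyone else. He sends only the broadcasts that she receives.

For the uplink bound, Alice and Bob exchange the uploads of their two clients. Both can then simulate the server and all remaining clients, whose functions are public.

**(c)** Let $a$ be uniform in the unit ball. Take $f_1(x)=\frac12\|x\|^2-\langle a,x\rangle$ and $f_i(x)=\frac12\|x\|^2$ for $i>1$. Accuracy implies

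$$\mathbb E\|n\hat x-a\|^2\le2n^2\epsilon\le2\epsilon^{1/3}.$$

With probability at least $3/4$, we have $\|n\hat x-a\|\le4\epsilon^{1/6}$ and client 1 sends at most $M=8\frac cn\mathrm{UpCom}$ bits. For fixed coins and cohorts, those bits determine the output. Comparing volumes gives

$$2^{M+1}(4\epsilon^{1/6})^d\ge3/4.$$

Hence $M=\Omega(d\ln\epsilon^{-1})$. ∎

## C Proof of Theorem 4

**The protocol.** Set

$$\tau=\frac1{2\sqrt\kappa},\quad\beta=\frac1{2\sqrt n},\quad\ell=\left\lceil\frac{4\sqrt n}c\right\rceil,\quad k=\left\lceil\frac{4d\sqrt n}{c\ell}\right\rceil\le d,\quad R=\lceil27\sqrt\kappa\rceil.$$

The server keeps vectors $x,z,w\in\mathbb R^d$. To *refresh* $w$, it broadcasts $w$ until every client has participated. Each client stores and uploads $\nabla f_i(w)$.

A phase starts with $x=z=w$ and a refresh. It then performs $R$ iterations of the following steps.

1. Set $y=\tau z+\beta w+(1-\tau-\beta)x$ and broadcast it to $\ell$ successive cohorts.
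2. Each active client uploads $k$ random coordinates of $\nabla f_i(y)-\nabla f_i(w)$. The coordinate sets are independent and come from the shared coins.
3. The server scales these sparse vectors by $d/k$, averages them and adds $\nabla f(w)$. Call the result $g$.
4. Set $x^+=y-g$ and $z^+=z-g/\tau$. With probability $\beta$, set $w^+=x$ and refresh. Otherwise set $w^+=w$.

The next phase starts at the average of $x_0,\dots,x_{R-1}$. The first phase starts at zero.

**Convergence.** Let $x^\star$ minimize $f$, let $\delta(x)=f(x)-f(x^\star)$, and let

$$D_f(w,y)=f(w)-f(y)-\langle\nabla f(y),w-y\rangle.$$

The estimator $g$ is unbiased. By smoothness and convexity of the $f_i$, its variance satisfies

$$\mathcal V\le\frac d{kc\ell}\cdot\frac1n\sum_i\|\nabla f_i(y)-\nabla f_i(w)\|^2\le\beta D_f(w,y).$$

Smoothness and expansion of the square give

$$\mathbb E\left[\delta(x^+)+\frac{\tau^2}2\|z^+-x^\star\|^2\right]\le\delta(y)+\frac{\tau^2}2\|z-x^\star\|^2-\tau\langle\nabla f(y),z-x^\star\rangle+\mathcal V.$$

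By the definition of $y$ and convexity,

$$\tau\langle\nabla f(y),z-x^\star\rangle\ge\delta(y)-\beta\delta(w)-(1-\tau-\beta)\delta(x)+\beta D_f(w,y).$$

Consequently, $\Psi=\delta(x)+\delta(w)+\frac{\tau^2}2\|z-x^\star\|^2$ satisfies

$$\mathbb E\Psi^+\le\Psi-\tau\delta(x).$$

**Finite precision.** Round every transmitted number to within a sufficiently small constant times $\xi d^{-3/2}$. This changes $g$ by at most $\xi$. Since $\sqrt\delta$ is $1/\sqrt2$-Lipschitz, it changes $\sqrt{\Psi^+}$ by at most $\xi$. Hence

$$\mathbb E\Psi^+\le(1+1/R)\Psi-\tau\delta(x)+2R\xi^2.$$

At the start of a phase, $\Psi\le\frac94\delta(x_0)$. Unrolling with $(1+1/R)^R\le3$ shows that the phase output $\bar x$ satisfies

$$\mathbb E\delta(\bar x)\le\tfrac12\delta(x_0)+O(\kappa\xi^2).$$

We have $\delta(0)\le\kappa/2$. With $\xi^2$ a small constant times $\epsilon/\kappa$, the expected error is at most $\epsilon/2$ after $O(\ln(\kappa/\epsilon))$ phases.

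The same recursion bounds the second moments of all iterates by $O(\kappa^2)$. By Markov's inequality and a union bound, they all remain in a ball of radius $\mathrm{poly}(\kappa/\epsilon)$, except with probability $\epsilon/\kappa$. If an iterate leaves that ball, the server completes the schedule with dummy messages and outputs zero. This adds at most $\epsilon/2$ to the expected error. Words of $O(\log(d\kappa/\epsilon))$ bits therefore suffice.

**Communication.** The iterations of one phase use

$$R\ell k=O\big(d\sqrt{n\kappa}/c+\sqrt\kappa\big)\quad\text{and}\quad R\ell d=O\big(d\sqrt{n\kappa}/c+d\sqrt\kappa\big)$$

words on the uplink and downlink, respectively.

A phase has $O(1+\sqrt{\kappa/n})$ refreshes in expectation. A refresh lasts more than $t$ rounds with probability at most $ne^{-tc/n}$. It therefore uses $O(\frac{dn}c\ln n)$ expected words in each direction. Multiplying by the number of phases gives the stated costs. ∎
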